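# More Than Half of the Eigenvalues of a Hermitian Matrix Have Their Own Geršgorin Discs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive trust region radius of Xu, Zhu and Xiao estimates each eigenvalue of the model Hessian by one row of that matrix. Geršgorin's theorem, however, does not pair eigenvalues with rows when the discs overlap. We ask how many eigenvalues can always be placed in distinct discs. For Hermitian matrices of order $n$, the answer is exactly $\lfloor n/2\rfloor+1$. No separation of the discs or the eigenvalues is assumed, and the discs are not enlarged. The bound is attained in every order by real symmetric positive definite matrices. It does not extend to normal matrices: for every square $n$, there is a real normal matrix for which at most $2\sqrt n$ eigenvalues can be placed in distinct discs.

**Keywords:** Geršgorin discs; Hermitian matrix; maximum matching; spectral measure; adaptive radius

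**MSC:** 15A18; 15A42; 65F15

## 1. Introduction

Let $B=(b_{ij})$ be a matrix of order $n$, with Geršgorin discs

$$G_i=\{z:|z-b_{ii}|\le R_i\},\qquad R_i=\sum_{j\ne i}|b_{ij}|.$$

Eigenvalues are always counted with multiplicity. When $B$ is Hermitian, we identify $G_i$ with the interval $[b_{ii}-R_i,b_{ii}+R_i]$.

In a trust region method, $B$ is a symmetric model Hessian. To avoid inverting it, Xu, Zhu and Xiao [1] proposed the radius

$$\Delta=c\,\|g\|\sum_{i=1}^n\frac{\omega_i}{\sum_j|b_{ij}|},$$

where $g$ is the gradient, $c$ is an adaptive multiplier and the $\omega_i$ are convex weights. They motivate it by the estimate

$$\lambda_i(B)\le\sum_{j=1}^n|b_{ij}|,\qquad i=1,\dots,n,\tag{1}$$

which they attribute to Geršgorin's theorem. This would be immediate if every eigenvalue had a disc of its own. But the adjacency matrix of the path on three vertices has eigenvalues $0,\pm\sqrt2$, and two of its discs equal $[-1,1]$.

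We therefore define $\nu(B)$ as the largest number of eigenvalues that can be assigned to distinct rows so that each lies in the disc of its row. **How small can $\nu(B)$ be for a Hermitian matrix of order $n$?**

Geršgorin [2] proved that the discs cover the spectrum, and that $k$ discs disjoint from all the others contain exactly $k$ eigenvalues; see [3,4]. This does not describe how the eigenvalues are distributed within a connected group of discs. A theorem of Taussky and Stein places an eigenvalue of geometric multiplicity $m$ in at least $m$ discs; see Fan and Hoffman [5] and Marsli and Hall [6]. Bárány and Solymosi [7,8] found smaller discs for multiple eigenvalues, and Lavi [9] recently refined the results of [5] by a packing theorem. These multiplicity results treat one eigenvalue at a time.

For Hermitian matrices, the residual bound [10] shows that every disc contains an eigenvalue, although different discs may contain the same one. Kahan's theorem [10] matches approximate eigenvalues with distinct true eigenvalues, but it uses one common radius, the norm of a residual block. Finally, diagonal dominance gives

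$$\operatorname{diag}(b_{ii}-R_i)\preceq B\preceq\operatorname{diag}(b_{ii}+R_i).\tag{2}$$

By Weyl's monotonicity principle [11], the $i$th eigenvalue lies between the $i$th left endpoint and the $i$th right endpoint, when all three lists are sorted. In particular, (1) is correct once eigenvalues and row sums are put in the same order. The two endpoints may belong to different rows, however, so (2) does not answer our question.

We know of no earlier general lower bound for $\nu(B)$ that grows with $n$. In this paper we prove that

$$\min\{\nu(B):B\text{ Hermitian of order }n\}=\lfloor n/2\rfloor+1.$$

Section 2 introduces the quantity on which the proof rests. Section 3 proves the lower bound. Section 4 constructs extremal matrices and treats normal matrices, and Section 5 concludes.

## 2. The Charge of an Interval

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $e_i$ for the coordinate vectors. For Hermitian $B$, the spectral measure $\mu_h$ of row $h$ is the probability measure on the spectrum defined by

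$$\int f\,d\mu_h=f(B)_{hh}.$$

Its mean is $b_{hh}$, and its variance is $\sum_{l\neq h}|b_{hl}|^2\le R_h^2$.

For an interval $J=[d-r,d+r]$ with $r>0$, put

$$s_J(\lambda)=\begin{cases}r/(\lambda-d),&\lambda\notin J,\\0,&\lambda\in J.\end{cases}$$

Then $|s_J|<1$ everywhere. Given a finitely supported probability measure $\mu$ on $\mathbb R$, let $\eta$ and $V$ be the mean and variance of $s_J$ under $\mu$. The *charge* of $J$ on $\mu$ is

$$\beta_J(\mu)=\max\Big\{0,\ \min\big\{2V-1,\ \tfrac32V-\tfrac12-\psi(\eta)\big\}\Big\},\qquad \psi(\eta)=|\eta|-\tfrac32\eta^2\le\tfrac16.\tag{3}$$

The charge is unchanged when the same invertible affine map of $\mathbb R$ is applied to $J$ and $\mu$. If $\beta_J(\mu)>0$, then

$$V>\tfrac12,\qquad \beta_J(\mu)\le2\int s_J^2\,d\mu-1,\qquad \beta_J(\mu)\le\int\varphi(s_J)\,d\mu,\tag{4}$$

where $\varphi$ is the convex function

$$\varphi(s)=\tfrac32s^2-s-\tfrac12=-\tfrac12(1+3s)(1-s)=2s^2-\tfrac12(1+s)^2.$$

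**Remark 1.** *The charge has three properties. If an interval contains more than twice as many discs as eigenvalues, the excess is at most its total charge on the remaining rows (Lemma 3). A row whose disc misses the interval receives no charge (Lemma 4). Disjoint intervals put a total charge of less than one on any row (Lemma 5).*

We also use Kőnig's theorem [12]: in a finite bipartite graph, a maximum matching and a minimum vertex cover have the same size. Arguments of this type are standard in the study of spectral variation [11]. The shifted squares in Lemmas 1 and 4 are adapted from the usual proof of Cantelli's inequality.

## 3. Matching Analysis

The lower bound requires five lemmas. The first two concern rows with one dominant entry.

**Lemma 1.** *Let $T$ be Hermitian, and let $Q$ be its spectral projection for the eigenvalues outside $[-1,1]$. Suppose that $\|Te_i\|_1\le1$, $\|Te_l\|_1\le1$ and $|T_{li}|>1/2$, where $l=i$ is allowed. Then $Q_{ii}+Q_{ll}\le1$.*

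**Proof.** After a diagonal unitary similarity, or a change of sign of $T$ if $l=i$, we may assume that $T_{li}=1-\rho$ with $0\le\rho<1/2$. If $\rho=0$, then $T^2$ fixes $e_i$ and $e_l$, so $Qe_i=Qe_l=0$.

Let $\rho>0$. Every real number outside $[-1,1]$ is at distance at least $2\rho$ from both $1-2\rho$ and $-(1-2\rho)$. Hence, for every vector $f$,

$$2\rho\|Qf\|\le\|Tf\mp(1-2\rho)f\|.\tag{5}$$

Put $w_i=Te_i-(1-2\rho)e_l$ and $w_l=Te_l-(1-2\rho)e_i$. Each has one coordinate equal to $\rho$, and its other coordinates have $\ell_1$ norm at most $\rho$. Thus $\|w_i\|^2,\|w_l\|^2\le2\rho^2$.

If $l=i$, then (5) gives $4\rho^2Q_{ii}\le\|w_i\|^2\le 2\rho^2$. If $l\ne i$, it gives $2\rho\|Q(e_i\pm e_l)\|\le\|w_i\pm w_l\|$. Squaring and adding these two inequalities, we obtain

$$4\rho^2(Q_{ii}+Q_{ll})\le\|w_i\|^2+\|w_l\|^2\le4\rho^2.\qquad\square$$

**Lemma 2.** *Let $c,u\in\mathbb C^n$ satisfy $\|c\|_1\le1$, $|c_h|=1-t>1/2$ and $\|u\|^2\le\alpha\le|\langle u,c\rangle|$, where $\alpha>1/2$. Then $|u_h|\ge\alpha$. If $\alpha\ge2/3$, then*

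$$|u_h|\ge\alpha\Big(1+\frac{t}{4(1-t)}\Big).$$

**Proof.** Let $M=\max_{l\ne h}|u_l|$, so that $\alpha\le(1-t)|u_h|+tM$. If $M\ge|u_h|$, the right side is at most $(|u_h|+M)/2\le\sqrt{\alpha/2}<\alpha$, which is impossible. Therefore $M<|u_h|$, and so $|u_h|\ge\alpha$.

If $\alpha\ge2/3$, then $M^2\le\alpha-\alpha^2\le\alpha^2/2$, so $M\le3\alpha/4$. Hence $(1-t)|u_h|\ge\alpha(1-3t/4)$. $\square$

**Lemma 3.** *Let $B$ be Hermitian. Let $J=[d-r,d+r]$, with $r>0$, contain exactly $p$ eigenvalues, and let $S$ be a set of rows whose discs lie in $J$. Then*

$$|S|-2p\le\sum_{h\notin S}\beta_J(\mu_h).$$

**Proof.** Put $T=(B-dI)/r$ and $K=s_J(B)$, and let $Q$ be the spectral projection of $B$ for the eigenvalues outside $J$. Then

$$KT=Q,\qquad KQ=K,\qquad\|K\|\le1,\qquad\|Te_i\|_1\le1\quad(i\in S).$$

Write $a_i=Q_{ii}$ for $i\in S$ and $m_h=1-Q_{hh}$ for $h\notin S$. Since $p=\operatorname{tr}(I-Q)$,

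$$|S|-2p=\sum_{i\in S}(2a_i-1)-2\sum_{h\notin S}m_h.\tag{6}$$

Call $i\in S$ *heavy* if $a_i>1/2$. For $i\in S$ we have

$$a_i=\|KTe_i\|^2\le\|Te_i\|^2\le\max_l|T_{li}|.\tag{7}$$

Thus a heavy row $i$ has a unique *partner* $l$ with $|T_{li}|>1/2$.

Suppose that this partner lies in $S$. Lemma 1 gives $a_i+a_l\le1$, so $l$ is not heavy. Also, $l$ is the partner of no other row, because row $l$ of $T$ has $\ell_1$ norm at most one. Such pairs $\{i,l\}$ are therefore disjoint, and each contributes at most zero to (6).

For $h\notin S$, let $H_h$ be the set of heavy rows with partner $h$. Discarding the pairs above and the remaining rows of $S$ that are not heavy, we obtain

$$|S|-2p\le\sum_{h\notin S}X_h,\qquad X_h=\sum_{i\in H_h}(2a_i-1)-2m_h.$$

It suffices to show that $X_h\le\beta_J(\mu_h)$ whenever $X_h>0$. In that case $H_h$ is nonempty. The mean and variance in (3), taken for $\mu_h$, are

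$$\eta=K_{hh},\qquad V=\sum_{l\ne h}|K_{hl}|^2.$$

*Case 1: $|H_h|\ge2$.* For $i\in H_h$, the vector $u=Ke_i=KQe_i$ satisfies $\|u\|^2\le a_i=\langle u,Te_i\rangle$. Lemma 2 gives $|K_{hi}|\ge a_i$, so $V\ge\sum_{i\in H_h}a_i^2$. For every real $a$,

$$2a-1\le2a^2-\tfrac12,\qquad2a-1\le\tfrac32a^2-\tfrac13.$$

Summing over at least two rows gives $X_h\le2V-1$ and $X_h\le\frac32V-\frac23$. Since $\psi\le1/6$, it follows that $X_h\le\beta_J(\mu_h)$.

*Case 2: $H_h=\{i\}$.* Write $a=a_i$, $m=m_h$, $c=Te_i$, $|c_h|=1-t$ and $\zeta=Q_{hi}$. Then $X_h=2(a-m)-1>0$. Since $I-Q\succeq0$, we have $|\zeta|^2\le(1-a)m$.

Let $v=Qe_i-\zeta e_h$. Then $v_h=0$ and

$$\alpha:=\|v\|^2=a-|\zeta|^2\ge a-(1-a)m\ge a-m>\tfrac12.\tag{8}$$

The vector $u=Kv$ satisfies $\|u\|^2\le\alpha$ and $\langle u,c\rangle=\langle v,Qe_i\rangle=\alpha$. Because $v_h=0$, the Cauchy–Schwarz inequality gives $|u_h|^2\le V\alpha$. Lemma 2 now yields $V\ge\alpha$, and hence

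$$X_h\le2\alpha-1\le2V-1.$$

It remains to prove that

$$\psi(\eta)\le\tfrac32V-\tfrac12-X_h.\tag{9}$$

If $\alpha\le2/3$, then $X_h\le2\alpha-1\le\frac32\alpha-\frac23\le\frac32V-\frac23$, and (9) follows from $\psi\le1/6$.

Let $\alpha>2/3$. Then $1-a<1/3$, so (8) and the second part of Lemma 2 give

$$V\ge\alpha\Big(1+\frac t{2(1-t)}\Big)\ge a-\frac m3+\frac t{3(1-t)}.$$

By (7), $a\le(1-t)^2+t^2$, that is, $1-a\ge2t(1-t)$. Using the arithmetic–geometric mean inequality twice, we find

$$\begin{aligned}\tfrac32V-\tfrac12-X_h&\ge\Big(\frac{1-a}6+\frac{3m}2\Big)+\Big(\frac{1-a}3+\frac t{2(1-t)}\Big)\\&\ge\sqrt{(1-a)m}+t\Big(\frac{2(1-t)}3+\frac1{2(1-t)}\Big)\\&\ge|\zeta|+\frac{2}{\sqrt3}\,t.\end{aligned}$$

On the other hand, $\zeta=(Kc)_h=\eta c_h+\sum_{l\ne h}K_{hl}c_l$, so $(1-t)|\eta|\le|\zeta|+t$. Since $t<1/2$,

$$\psi(\eta)\le|\zeta|+t+t|\eta|-\tfrac32\eta^2\le|\zeta|+t+\frac{t^2}6\le|\zeta|+\frac{13}{12}\,t.$$

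As $13/12<2/\sqrt3$, this proves (9). $\square$

**Lemma 4.** *If $B$ is Hermitian and $G_h\cap J=\emptyset$, then $\beta_J(\mu_h)=0$.*

**Proof.** After an affine change of variable, $J=[-1,1]$, and $\mu_h$ has mean $1+R$ and variance at most $R^2$ for some $R>0$. Put $z=1+2R$. We claim that

$$\Big|s_J(\lambda)-\frac1z\Big|\le\frac{|z-\lambda|}{2R}\qquad(\lambda\in\mathbb R).$$

For $|\lambda|>1$, the left side equals $|z-\lambda|/(|\lambda|z)$, and $|\lambda|z>2R$. For $|\lambda|\le1$, the left side is less than one and the right side is at least one. This proves the claim. Therefore

$$V\le\frac1{4R^2}\int(z-\lambda)^2\,d\mu_h\le\frac{R^2+R^2}{4R^2}=\frac12,$$

and the charge vanishes. $\square$

**Lemma 5.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R$. Let $\mathcal F$ be a finite family of pairwise disjoint compact intervals of positive length. Then*

$$\sum_{J\in\mathcal F}\beta_J(\mu)<1.$$

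**Proof.** We may assume that $\mathcal F$ is nonempty and that all its charges are positive. Put $W=\max_{J\in\mathcal F}s_J^2$. Since $W<1$ everywhere, it suffices to prove

$$\sum_{J\in\mathcal F}\beta_J(\mu)\le2\int W\,d\mu-1.\tag{10}$$

We use induction on $|\mathcal F|$. For one interval, (10) is contained in (4).

Now let there be at least two intervals $J_j=[d_j-r_j,d_j+r_j]$, with functions $s_j$ and charges $\beta_j$. Normalize a longest one to be $J_0=[-1,1]$. For $j\ne0$ we have $r_j\le1$ and $|d_j|>1+r_j$, so

$$y:=\max_{j\ne0}\frac{r_j}{|d_j|+1}\le\frac13.$$

On the side of $J_0$ opposite to $J_j$, we have $|s_j|\le y$.

After relabeling and, if necessary, reflecting, the maximum is attained at $j=1$ with $d_1>0$. Put

$$E=(d_1+r_1,\infty),\qquad x=\frac1{d_1+r_1},\qquad A=\mu\big((-\infty,-1)\big),\qquad\sigma=\int_Es_1\,d\mu.$$

From $r_1\le1$ and $d_1>1+r_1$ we obtain

$$x\ge y,\qquad1-x\ge2y.\tag{11}$$

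We next bound $\sigma$ from below. The function $s_1$ takes values in $[0,1]$ on $E$, in $[-1,0]$ off $E$, and in $[-1/3,0]$ on $(-\infty,-1)$. Checking the endpoints of these ranges and using convexity, we obtain

$$\big(s_1+\tfrac12\big)^2\le\tfrac14+2s_1\mathbf 1_E,$$

$$\big(s_1+\tfrac3{10}\big)^2\le\tfrac12+\tfrac{119}{100}s_1\mathbf 1_E-\tfrac{41}{100}\mathbf 1_{(-\infty,-1)}.$$

By (4), $s_1$ has variance greater than $1/2$, so both left sides have integral greater than $1/2$. Hence

$$\mu(E)\ge\sigma>\tfrac18,\qquad\sigma\ge\tfrac{41}{119}A\ge\tfrac13A.\tag{12}$$

*Case 1: all other intervals lie to the right of $J_0$.* Put $W'=\max_{j\ne0}s_j^2$, so that $W'\le W$. On $(-\infty,-1)$ we have $W'\le y^2$, and therefore

$$\varphi(s_0)\le2s_0^2\le2(W-W')+2y^2.$$

On $[-1,\infty)$ we have $0\le s_0\le1$, so $\varphi(s_0)\le0$.

For $\lambda\in E$, write $s_0(\lambda)=\theta x$, where $\theta=(d_1+r_1)/\lambda$. Then $s_1(\lambda)\le\theta\le1$. By (11) and $y\le1/3$, we have $1+3x\ge6y$ and $1-x\ge2y$. Since $\varphi$ is convex and $\varphi(0)<0$,

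$$\varphi(s_0)\le\theta\varphi(x)=-\tfrac\theta2(1+3x)(1-x)\le-6y^2s_1\qquad\text{on }E.$$

Integrating these bounds and using (4) and (12), we get

$$\beta_0\le2\int(W-W')\,d\mu+2y^2(A-3\sigma)\le2\int(W-W')\,d\mu.$$

Adding the induction hypothesis for $\mathcal F\setminus\{J_0\}$ gives (10).

*Case 2: there are intervals on both sides of $J_0$.* Let $W_-$ and $W_+$ be the maxima of $s_j^2$ over the intervals on the left and on the right, respectively.

On $J_0$ we have $s_0=0$, and off $J_0$ we have $\min\{W_-,W_+\}\le y^2$. On $E$, (11) gives

$$1-s_0^2\ge1-x^2\ge2y(1+y)\ge8y^2.$$

Together with (12), these facts imply

$$\int\big(s_0^2+\min\{W_-,W_+\}\big)\,d\mu\le1+y^2-8y^2\mu(E)\le1.$$

Apply (4) to $J_0$ and the induction hypothesis to each of the two subfamilies. This gives

$$\sum_j\beta_j\le2\int(s_0^2+W_-+W_+)\,d\mu-3\le2\int\max\{W_-,W_+\}\,d\mu-1,$$

and (10) follows. $\square$

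**Theorem 1.** *(Majority Matching) Every Hermitian matrix $B$ of order $n$ satisfies*

$$\nu(B)\ge\lfloor n/2\rfloor+1.$$

**Proof.** Form the bipartite graph that joins each row to the eigenvalues in its disc. By Kőnig's theorem, it has a vertex cover of size $\nu(B)$. Let $q$ be the number of rows in this cover, and let $S$ be the set of the other $n-q$ rows. Let $p$ be the number of eigenvalues in $\Omega=\bigcup_{i\in S}G_i$. All these eigenvalues belong to the cover, so $p+q\le\nu(B)$.

If $q=0$, then $p=n$ by Geršgorin's theorem, and we are done. Let $q\ge1$.

Enlarge the connected components of $\Omega$ slightly, to disjoint compact intervals $J_j$ of positive length that contain no further eigenvalues. Let $p_j$ be the number of eigenvalues in $J_j$, and let $S_j=\{i\in S:G_i\subseteq J_j\}$. The sets $S_j$ partition $S$, and $\sum_jp_j=p$.

Lemma 4 gives $\beta_{J_j}(\mu_h)=0$ for $h\in S\setminus S_j$. Lemmas 3 and 5 therefore yield

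$$n-q-2p=\sum_j(|S_j|-2p_j)\le\sum_{h\notin S}\sum_j\beta_{J_j}(\mu_h)<q.$$

Hence $n<2(p+q)\le2\nu(B)$. $\square$

**Remark 2.** *At most $\lfloor(n-1)/2\rfloor$ rows are left out of a maximum matching. Thus the union of any $k$ discs of a Hermitian matrix contains at least $k-\lfloor(n-1)/2\rfloor$ eigenvalues, whether or not these discs meet the others.*

## 4. Extremal Examples

We first show that Theorem 1 cannot be improved, even for positive definite matrices.

**Theorem 2.** *For every $n\ge1$, there is a real symmetric positive definite matrix $B$ of order $n$ with $\nu(B)=\lfloor n/2\rfloor+1$.*

**Proof.** For $n\le2$, take the identity. For each $q\ge1$, we construct a real $(q+1)\times q$ matrix $C_q$ whose absolute row sums are at most one and whose $q$ singular values all exceed one.

Start with $C_1=(1,1)^T$. Given $C_q$, choose a real unit vector $z$ with $C_q^Tz=0$, and for $0<\varepsilon<1$ put

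$$C_{q+1}=\begin{pmatrix}(1-\varepsilon)C_q&\varepsilon z\\0&1\end{pmatrix}.$$

Its absolute row sums are at most one, and

$$C_{q+1}^TC_{q+1}=\begin{pmatrix}(1-\varepsilon)^2C_q^TC_q&0\\0&1+\varepsilon^2\end{pmatrix}\succ I$$

when $\varepsilon$ is small enough. This completes the construction.

For $n=2q+1$, let

$$B=\begin{pmatrix}0&C_q\\C_q^T&0\end{pmatrix}.\tag{13}$$

For $n=2q+2$, append to (13) a diagonal block of order one with entry $2$.

In both cases, the first $q+1$ discs lie in $[-1,1]$, and the only eigenvalue in that interval is the simple eigenvalue $0$. At least $q$ rows are therefore left out of every matching. Hence $\nu(B)\le n-q=\lfloor n/2\rfloor+1$, and Theorem 1 gives equality. Adding a large multiple of $I$ makes $B$ positive definite without changing $\nu(B)$. $\square$

**Remark 3.** *In this construction, the first $q+1$ discs have positive distance from all but one eigenvalue. The value of $\nu$ therefore persists under small Hermitian perturbations. In particular, extremal matrices can have simple eigenvalues and no zero entries.*

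**Remark 4.** *Theorem 1 also settles the version of (1) with absolute values, which is relevant to indefinite model Hessians. The eigenvalues of a Hermitian matrix can be numbered so that $|\lambda_i|\le\sum_j|b_{ij}|$ for at least $\lfloor n/2\rfloor+1$ indices. The unshifted matrices in the proof of Theorem 2 show that no larger number can be guaranteed.*

Table 1 lists integer examples of the form (13), with an off-diagonal block $C$ whose largest absolute row sum is $R$. All values are exact, and $C^TC\succ R^2I$ in each case.

**Table 1.** Small extremal matrices.

| $n$ | Rows of $C$ | $R^2$ | $C^TC$ | $\nu$ |
|---|---|---|---|---|
| 3 | $(1),\ (1)$ | 1 | $(2)$ | 2 |
| 5 | $(3,1),\ (3,-1),\ (0,4)$ | 16 | $\operatorname{diag}(18,18)$ | 3 |
| 7 | $(27,9,2),\ (27,-9,-2),\ (0,36,-1),\ (0,0,38)$ | 1444 | $\operatorname{diag}(1458,1458,1453)$ | 4 |

Normal matrices also have orthonormal eigenvectors and an eigenvalue in every disc. Nevertheless, no fixed positive proportion of their eigenvalues can always be matched.

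**Theorem 3.** *For every $k\ge1$, there is a real normal matrix $N$ of order $k^2$ with $\nu(N)\le2k$.*

**Proof.** The case $k=1$ is trivial, so let $k\ge2$. Let $M$ be the lower triangular matrix of order $k$ with

$$M_{ii}=i\,16^i,\qquad M_{ij}=2i\,4^{i+j}\quad(1\le j<i\le k).$$

Then $\sum_{j<i}M_{ij}<\frac23M_{ii}$. For small $\varepsilon>0$, the absolute row sums of $C=I-\varepsilon M$ are thus at most $1-5\varepsilon$.

For $x\in\mathbb R^k$, put $z_0=0$ and $z_i=\sum_{j\le i}4^jx_j$. Then

$$x^TMx=\sum_{i=1}^ki\,(z_i^2-z_{i-1}^2)=kz_k^2-\sum_{i<k}z_i^2.$$

For nonzero $x$ in the hyperplane $z_k=0$, this gives $x^TCx>\|x\|^2$, and so $\|Cx\|>\|x\|$. Hence at least $k-1$ singular values of $C$ exceed one.

Write the polar decomposition as $C=HU$, with $H$ symmetric positive definite and $U$ orthogonal. With $k$ fixed, we have $U=I+O(\varepsilon)$, and therefore

$$U^{-j}CU^j=I-\varepsilon U^{-j}MU^j=C+O(\varepsilon^2),\qquad0\le j\le k-2.$$

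Choose $\varepsilon$ so small that all these matrices have absolute row sums less than one.

Let $Z$ be the cyclic permutation matrix with ones in positions $(j,j+1)$, where indices run from $0$ to $k-1$ modulo $k$. Put

$$D=\operatorname{diag}(I,U,\dots,U^{k-1}),\qquad N=D^T(Z\otimes H)D.$$

The matrix $N$ is real and normal. The moduli of its eigenvalues are the singular values of $C$, each repeated $k$ times. So at most $k$ eigenvalues lie in the closed unit disc.

For $0\le j\le k-2$, the only nonzero block in block row $j$ of $N$ is $U^{-j}HU^{j+1}=U^{-j}CU^j$. The discs of these $k(k-1)$ rows lie in the unit disc, so at most $k$ of them can be matched. There are only $k$ other rows, and hence $\nu(N)\le2k$. $\square$

## 5. Conclusions

The radius of [1] treats each row of a symmetric matrix as an estimate of one eigenvalue. As an upper bound, this is valid after sorting. As a localization in the disc of that row, it can always be arranged for a strict majority of the eigenvalues, and in general for no more. These statements concern the matrix estimate and do not address the convergence of the algorithm in [1].

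Two questions remain open. For normal matrices we have proved only an upper bound, and we do not know whether $\sqrt n$ is the true order of the smallest matching number. For Hermitian matrices, it would be of interest to determine, for every $k$ and $n$, the least possible number of eigenvalues in a union of $k$ discs.
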